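# Shortest Boundary Walks for Random Linear Programs – Exact Constants for Many Constraints and High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many straight moves on the boundary of the feasible region are needed to solve

$$\text{maximize } v^Tx \text{ subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1\qquad(x\in\mathbb R^n).$$

The $a_i$ are drawn independently from the rotation-symmetric $z$-distribution studied by Borgwardt and Huhn, and the starting vertex is independent of the rotation-symmetric objective $v$. Each move must keep $j$ constraints active, but need not improve the objective. Put $N=n+1+2z$. If first $m\to\infty$ and then $n\to\infty$ with $j\ln N=o(n)$, the least possible number of moves has expectation

$$(1+o(1))\;\frac{\pi}{4\sqrt{1-4^{-(n-1)/(jN)}}}\;m^{1/N}.$$

For $j=1$ and the uniform distribution on the sphere, this shows that the order $m^{1/(n-1)}n^0$ of Borgwardt and Huhn is sharp for the walks that their argument covers. In the same limit, the convex hull of $m$ random points on the sphere has graph diameter $(\pi/\sqrt3+o(1))\,m^{1/(n-1)}$ with high probability.

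**Keywords:** Linear Programming, Average-Case Complexity, Random Polytopes, Stochastic Geometry

## 1 The Problem and its Significance

### 1.1 Notation

For $n\ge3$ we consider the linear program

$$\text{maximize } v^Tx \text{ over } X:=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}.\tag{1}$$

The vectors $a_1,\dots,a_m,v$ are independent, and $v\neq0$ is rotation-symmetric. For $z>-1$ the $a_i$ have a density proportional to $(1-\|a\|^2)^z$ on the unit ball. The value $z=-1$ stands for the uniform distribution on the sphere. We write $Y:=\operatorname{conv}(a_1,\dots,a_m)$, and $\measuredangle(x,x')$ for the angle between two vectors. Phase I may supply any vertex $x_0$ of $X$, provided that it does not use $v$.

Let $1\le j\le n-1$. A **$j$-move** is a segment in $X$, possibly of length zero, along which some $j$ constraints stay active. Let $D_j(x,x')$ be the least number of $j$-moves leading from $x$ to $x'$. For vertices, $D_{n-1}$ is the distance in the edge graph on which the Simplex-Method walks. At the other extreme, $D_1$ admits all polygonal paths on the boundary. We study

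$$s_j:=D_j(x_0,x_{opt}),$$

where $x_{opt}$ is the optimal vertex. In the unlikely case that $X$ is unbounded we put $s_j=0$. The following abbreviations are used throughout:

$$d:=n-1,\quad N:=n+1+2z,\quad \tau:=\frac{d}{jN},\quad M:=4^{-\tau},\quad \mu:=2\sqrt{1-M}.\tag{2}$$

### 1.2 Complexity of Walks on the Boundary

Borgwardt [4] proved the upper bound $const.\,n^2m^{1/(n-1)}$ for the expected length of a shadow-vertex path. Borgwardt and Huhn [5] gave a lower bound for all Simplex variants and all $z$, with an exponent of $m$ slightly below $1/N$. For the sphere it is essentially $m^{1/(n-1)}n^0$. They asked whether this is sharp, and suggested that a factor $n^{1/2}$ or $n$ might be missing.

Their proof uses a pivot step from $x$ to $x'$ only through the estimate

$$\measuredangle(x,x')\le\arccos(1/\|x\|)+\arccos(1/\|x'\|).$$

This holds whenever the two vertices share a single active constraint. The increase of the objective is not used. Their bound is therefore really a bound on $s_1$.

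The closest later work is that of Bonnet, Dadush, Grupel, Huiberts and Livshyts [3]. For a Poisson sample on the sphere with mean $m\ge2^{\Omega(n)}$, they showed that with high probability

$$\Omega\big(m^{\frac1{n-1}}\big)\le\operatorname{diam}Y\le O\big(n\,m^{\frac1{n-1}}+n^54^n\big).$$

From this they deduced $\operatorname{diam}X=\Omega(n\,m^{1/(n-1)})$. Bach and Huiberts [2] proved a related lower bound in the smoothed model. Irlbeck, Kabluchko and Müller [9] described the faces of fixed codimension of a single high-dimensional Poisson–Voronoi cell.

We find the leading constant of $E[s_j]$. For every $\varepsilon>0$ there is a $\delta>0$ such that

$$\Big|\,\mu\,m^{-1/N}E[s_j]-\frac\pi2\,\Big|\le\varepsilon\qquad\text{if } j\ln N\le\delta n\text{ and } m\ge m_0(n,z,\varepsilon).\tag{3}$$

For fixed $z$, the coefficient of $m^{1/N}$ behaves as follows when $n\to\infty$.

| active constraints | coefficient |
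|---|---|
| $j=1$ | $\pi/(2\sqrt3)$ |
| $j=2$ | $\pi/(2\sqrt2)$ |
| $1\ll j\ll n/\ln n$ | $\pi\sqrt j/(4\sqrt{\ln4})$ |

Formula (3) is part of Theorem 1, which describes $D_j$ for all pairs of vertices at once. Section 4.5 derives from it the diameter of $Y$ and bounds for walks that exchange one constraint at a time.

The lower bound (Section 3) is a first-moment calculation. Its difficulty is that a walk may reuse constraints in an arbitrary pattern. We extract an acyclic flow from the walk and bound a Gaussian integral for every such flow. For the upper bound (Section 4) we add a fast walk to the random constraints and show that the addition hardly changes their distribution.

Several auxiliary devices are borrowed. Discretizing curves by a net, and using crude bounds over short distances, follow [3]. Truncated second moments for undetectable planted structures are standard in statistics, see [1]. Comparing a high-dimensional model with planar oriented percolation follows Penrose [11].

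## 2 Geometrical Background

### 2.1 The Order of the Limits

Fix $\eta>0$ below a sufficiently small absolute constant, and put

$$R:=\eta^{-3},\qquad \Lambda:=\frac{d}{j\ln N}.$$

We assume that $\Lambda$ is large in terms of $\eta$. Then $N\ge d$ are large as well. Elementary estimates give

$$\tfrac1N\le\tau\le1,\qquad \tfrac14\le M\le1,\qquad 3\tau\le\mu^2\le4\tau\ln4,\qquad 4M\tau\ln4\le\mu^2.\tag{4}$$

Sections 3.1, 3.2 and 4.1–4.3 concern a limit model in which $m$ does not occur. There $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $n,z,j$. A quantity is **negligible** if, for every fixed $A$, it is at most $N^{-A}$ once $\Lambda$ is large.

Elsewhere $n,z,j$ are fixed and $m\to\infty$. An event has **overwhelming probability** if its complement has probability $O(m^{-A})$ for every $A$. A Poisson variable with mean $m$ equals $m$ with probability at least $1/(e\sqrt m)$. To prove that an event has overwhelming probability, we may therefore take the number of constraints to be Poisson with mean $m$. We do so until Theorem 1.

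### 2.2 Local Coordinates

For a unit vector $u$, the density of $a^Tu$ is proportional to $(1-h^2)^{N/2-1}$. Hence

$$P(a^Tu\ge\cos\rho)\sim\gamma_N\rho^N\quad(\rho\to0),\qquad \gamma_N=\frac{\Gamma(\frac{N+1}2)}{N\sqrt\pi\,\Gamma(\frac N2)}.$$

Our unit of angle is $r:=(\gamma_Nm)^{-1/N}$. Note that $\gamma_N^{1/N}\to1$ for $N\to\infty$.

Write $x=x_uu+x_\perp$ with $x_\perp\in u^\perp\cong\mathbb R^d$. The **chart at $u$** assigns a pair $(p,y)$ to a constraint $a$, and a pair $(c,b)$ to a point $x$ with $x_u>-1$:

$$p=\frac{2a_\perp}{r(1+a_u)},\quad y=\frac{4(1-\|a\|^2)}{r^2(1+a_u)^2},\qquad c=\frac{2x_\perp}{r(1+x_u)},\quad b=\frac{4(\|x\|^2-1)}{r^2(1+x_u)^2}.\tag{5}$$

Every $(c,b)$ with $0\le b\le1$ comes from a point, namely $x_\perp=rc/(1+q)$, $x_u=(1-q)/(1+q)$ with $q=r^2(\|c\|^2-b)/4$.

We identify $a$ with $(p,y)$ and define its **power** at $c$ as $\operatorname{pw}(a,c):=\|p-c\|^2+y$. The square root of the power is 1-Lipschitz in $c$. Substitution gives

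$$\operatorname{pw}(a,c)-b=\frac{8\,(1-a^Tx)}{r^2(1+a_u)(1+x_u)}.\tag{6}$$

Thus $x$ is feasible exactly when all powers at $c$ are at least $b$. The active constraints are those of power $b$.

By a change of variables, the constraints form a Poisson process in the chart, with intensity $(1+r^2\operatorname{pw}(a,0)/4)^{-N}\nu(da)$. Here $\nu$ is a multiple of $y^z\,dp\,dy$ on $\mathbb R^d\times[0,\infty)$. For $z=-1$ it is a multiple of Lebesgue measure on $\{y=0\}$. The choice of $r$ yields

$$\nu\{\operatorname{pw}(\cdot,c)\le b\}=b^{N/2},\qquad \int e^{-\beta\operatorname{pw}(a,c)}\,\nu(da)=\Gamma(\tfrac N2+1)\,\beta^{-N/2}.\tag{7}$$

Our limit model is the Poisson process $\Pi$ with intensity $\nu$, which also underlies the $\beta$-Delaunay tessellation [8]. Consider a window $\{\operatorname{pw}(\cdot,w)\le const.\}$ with $\|w\|=O(r^{-1/2})$. On it the ratio of the two intensities is $1+O(r)$. So, restricted to such a window, the constraints and $\Pi$ have total variation distance tending to zero, uniformly in $w$.

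### 2.3 Bridging Short Distances

Put $\rho:=r\ln^3m$. We show that, with overwhelming probability, $X$ is bounded and

$$D_j(x,x')\le(\ln m)^{O(1)}\quad\text{whenever }\measuredangle(x,x')\le\rho,\tag{8}$$

for all $x,x'\in X$ that each have at least $j$ active constraints.

Let $U$ be a maximal set of unit vectors with mutual angles at least $r$. It has $O(m)$ elements. By Poisson tail bounds, the following holds with overwhelming probability for all $u\in U$. Some constraint satisfies $a^Tu\ge\cos(\rho/2)$, and at most $(\ln m)^{O(1)}$ constraints satisfy $a^Tu\ge\cos5\rho$.

For $\|a\|\le1$ the function $\arccos(a^Tu)$ is 1-Lipschitz in $u$, as one sees by lifting $a$ to the unit sphere of $\mathbb R^{n+1}$. It follows that $\|x\|\le1/\cos\rho$ on $X$. Every constraint active at $x$ then satisfies $a^Tx/\|x\|\ge\cos\rho$. In particular, facets have angular diameter at most $2\rho$. Also $\measuredangle(x_{opt},v)\le\rho$, because $v$ lies in the cone of the active constraints.

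Project $[x,x']$ radially onto the boundary. The facets met by this curve have a connected union of edge graphs. Their vertices lie within angle $3\rho$ of $x$, so their active constraints satisfy $a^Tx/\|x\|\ge\cos4\rho$. Hence there are only $(\ln m)^{O(1)}$ such vertices. Each of $x,x'$ reaches one of them by a single $j$-move, and every edge is a $j$-move. This proves (8).

## 3 A Lower Bound on the Number of Moves

### 3.1 From a Walk to a Flow

Put

$$b_+:=1+\eta\tau,\qquad T:=\Big\lfloor\frac{R-6}{(1+2\eta)\mu}\Big\rfloor.$$

A **fast chain** consists of centres $c_0,\dots,c_L$ of norm at most $R+1$ and $j$-element sets $S_1,\dots,S_L\subset\Pi$, such that

- $L\le T$, $\|c_0\|\le2$ and $\|c_L-c_0\|\ge R-2$;
- every point of $S_t$ has power at most $b_+$ at both $c_{t-1}$ and $c_t$.

Call $\Pi$ **regular** if it has no fast chain and if, at every $c$ with $\|c\|\le R+1$, some point has power at most $b_+$. Regularity depends only on the window $\{\operatorname{pw}(\cdot,0)\le(R+3)^2\}$. Our first aim is

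$$P(\Pi\text{ is not regular})\le\tfrac12\,e^{-d/(25\eta^2)}.\tag{9}$$

Suppose that a fast chain exists. Form a bipartite graph by joining each $a\in S_t$ to the nodes $t-1$ and $t$. After the removal of fewer than $j$ points, every $S_t$ is still nonempty, so $0$ and $L$ are still connected. By the max-flow min-cut theorem there are $j$ paths from $0$ to $L$ that together use no point of $\Pi$ twice.

Regard each used point as an arc from the preceding node to the following one. Delete directed cycles, discard isolated nodes, and renumber the others in topological order. We again call them $0,\dots,L$, with $L\le T$. The end centres are unchanged.

We now have $j$ increasing paths from $0$ to $L$ that cover all nodes and whose arcs carry distinct points. We call such a system of paths a **pattern**. A path is determined by its inner nodes, so there are at most $2^{jT}$ patterns.

Fix a pattern with $Q\le jT$ arcs. Let $k_t\ge1$ be the number of arcs entering node $t\ge1$, and put $k_0:=j$. If the arc from $f$ to $l$ carries the point $a$, we set

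$$H(\mathbf a,\mathbf c):=\sum_{\text{arcs}}\frac{\operatorname{pw}(a,c_f)+\operatorname{pw}(a,c_l)}2=\sum_{\text{arcs}}\operatorname{pw}\Big(a,\frac{c_f+c_l}2\Big)+\frac14\,\mathcal E(\mathbf c),\tag{10}$$

where $\mathcal E(\mathbf c):=\sum_{\text{arcs}}\|c_l-c_f\|^2$. A fast chain gives $H\le Qb_+$.

### 3.2 Calculation of the Expectation Value

Put $\beta:=N/(2M)$, so that $\beta j=d/(2M\tau)$. We first replace the existence of suitable centres by an integral over the centres. Node $t$ meets at most $2k_t$ arcs. Since $H$ is quadratic in $\mathbf c$,

$$\tfrac12\big(e^{-\beta H(\mathbf a,\mathbf c+\mathbf h)}+e^{-\beta H(\mathbf a,\mathbf c-\mathbf h)}\big)\ge e^{-\beta H(\mathbf a,\mathbf c)}\,e^{-\beta\sum_tk_t\|h_t\|^2}.$$

Integrate over all $\mathbf h$ with $\|h_0\|,\|h_L\|\le2$. Under the normalized Gaussian weight on the right, $\|h_0\|^2$ and $\|h_L\|^2$ have mean $M\tau\le1$. So this restriction keeps at least half of the mass. Every tuple $\mathbf a$ that comes from a fast chain therefore satisfies

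$$1\le2e^{\beta Qb_+}\prod_{t=0}^L\Big(\frac{\beta k_t}\pi\Big)^{d/2}\int_{\mathcal C}e^{-\beta H(\mathbf a,\mathbf c)}\,d\mathbf c,\tag{11}$$

where $\mathcal C:=\{\|c_0\|\le4,\ \|c_L-c_0\|\ge R-6\}$.

By the Mecke formula [10], the probability that the pattern occurs is at most the $\nu^Q$-integral of the right side. We evaluate it in three steps.

*The points.* By (7), (10) and Stirling's formula, each arc contributes

$$e^{\beta b_+}\,\Gamma(\tfrac N2+1)\,\beta^{-N/2}\le2\sqrt N\,e^{\beta(b_+-M)}M^{N/2}.$$

The right side is at least 1, because $1/M-1+\ln M\ge0$. So we may replace $Q$ by $jT$. As $M^{jN/2}=2^{-d}$, the points contribute at most

$$(2\sqrt N)^{jT}\,2^{-dT}\,e^{\beta jT(b_+-M)}.$$

*The centres $c_1,\dots,c_L$.* Fix $c_0$. The arcs entering $t$ contribute at least $k_t\|c_t-\bar c\|^2$ to $\mathcal E$, where $\bar c$ is an average of earlier centres. Integrating in the order $c_L,\dots,c_1$ gives

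$$\int e^{-\beta\mathcal E/4}\,dc_1\cdots dc_L\le\prod_{t=1}^L\Big(\frac{4\pi}{\beta k_t}\Big)^{d/2}.$$

Together with the factors for $t\ge1$ in (11), this is at most $2^{dT}$, whatever the pattern.

Cauchy–Schwarz along each of the $j$ paths gives $\mathcal E\ge j\|c_L-c_0\|^2/T$. Under the normalized weight $e^{-\beta\mathcal E/4}$, the coordinates of $c_L-c_0$ are therefore independent centred Gaussians of variance at most $2T/(\beta j)$. By the exponential Markov inequality, the condition $\|c_L-c_0\|\ge R-6\ge(1+2\eta)\mu T$ contributes a further factor of at most

$$\eta^{-d/2}\exp\big(-(1-\eta)(1+2\eta)^2\beta jT\mu^2/4\big).$$

*The centre $c_0$.* The unit ball has volume at most $(2\pi e/d)^{d/2}$. So $c_0$ and the factor for $t=0$ contribute at most $(16/\sqrt\tau)^d$.

We have $b_+-M=\eta\tau+\mu^2/4$ and $(1-\eta)(1+2\eta)^2\ge1+2\eta$. By (4), the two exponents add up to at most

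$$\beta jT(\eta\tau-\eta\mu^2/2)\le-\eta dT/4.$$

Summing over the patterns, we obtain

$$P(\text{a fast chain exists})\le2\,(4\sqrt N)^{jT}\Big(\frac{16}{\sqrt{\eta\tau}}\Big)^de^{-\eta dT/4}\le e^{-\eta dT/6}.\tag{12}$$

For the last step, note that $T\ge R/(2\mu)\ge R/4$. This implies $16/\sqrt{\eta\tau}\le T\le e^{\eta T/20}$. Moreover $j\ln(4\sqrt N)=o(d)$.

For the second condition of regularity, cover $\{\|c\|\le R+1\}$ by a net of mesh $\eta\tau/6$ with at most $(const.\,RN/\eta)^d$ elements. It suffices to have a point of power at most $1+\eta\tau/2$ at each net element. For one element this fails with probability

$$\exp\big(-(1+\eta\tau/2)^{N/2}\big)\le\exp\big(-N^{\eta\Lambda/8}\big).$$

The total is at most $e^{-N^2}$. Together with (12), this proves (9).

### 3.3 Return to the Polyhedron

Call $u\in U$ regular if the constraints are regular in the chart at $u$. For large $m$ this fails with probability at most $e^{-d/(25\eta^2)}$. The event depends only on constraints within angle $(R+3)r$ of $u$.

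Let $u$ be regular, and let $x$ be a boundary point with $\measuredangle(x,u)\le Rr$. Some constraint has power at most $b_+$ at $0$, and it forces $\|x\|=1+O(r^2)$. Hence the chart coordinates of $x$ satisfy $\|c\|=\measuredangle(x,u)/r+o(1)$. By (6) and regularity, $b\le b_+$.

Consequently, a walk that starts within angle $r$ of $u$ needs more than $T$ moves to reach angle $Rr$ for the first time. Otherwise it would give a fast chain.

Now take any walk of $j$-moves between vertices $x,x'$ with $\measuredangle(x,x')\ge\eta$, and project it onto the sphere. Put $\ell:=(2R+10)r$, and let $q_0$ be the starting point. As long as the endpoint is farther than $\ell$ from $q_i$, let $q_{i+1}$ be the last point of the curve at angle $\ell$ from $q_i$. This produces $q_0,\dots,q_k$ with mutual angles at least $\ell$ and with $(k+1)\ell\ge\measuredangle(x,x')$.

Choose $u_i\in U$ within angle $r$ of $q_i$. The caps of radius $(R+3)r$ around the $u_i$ are disjoint, so their regularity events are independent. Consecutive $u_i$ are within angle $(2R+12)r$. By comparison of volumes, there are at most $|U|(5R)^{dk}$ such sequences.

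The probability that one of them, with $k\ge\eta/\ell-1$, has at least $\eta k$ irregular inner members is thus at most

$$\sum_{k\ge\eta/\ell-1}|U|\,(5R)^{dk}\,2^k\,e^{-dk/(25\eta)}.$$

This is smaller than every power of $m$. We may therefore assume that at least $(1-\eta)k-1$ inner members are regular.

At each of these, follow the curve from $q_i$ forwards and backwards until it reaches angle $Rr$ from $u_i$. Each of the two pieces contains at least $T-1$ complete moves, and all these moves are distinct. The walk thus has at least $2(T-1)((1-\eta)k-1)$ moves. Inserting the values of $T$ and $\ell$, we get, with overwhelming probability,

$$\mu r\,D_j(x,x')\ge\measuredangle(x,x')-4\pi\eta\quad\text{for all vertices }x,x'.\tag{13}$$

For angles below $\eta$ the inequality is trivial.

## 4 A Matching Upper Bound

### 4.1 Blocks of Constraints

Put $b_0:=M+\eta\tau\in[\frac14,1]$. A **block based at $w\in\mathbb R^d$** is generated as follows.

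1. Draw $\xi\sim\mathcal N(0,\frac{3b_0\tau}dI_d)$.
2. Draw $j$ independent points $a_k=(p_k,y_k)$ from $\nu$, restricted to $\{\operatorname{pw}(\cdot,w+\xi)\le b_0\}$ and normalized.

Write $p_k=w+\xi+\zeta_k$, and let $\bar\zeta$ be the mean of the $\zeta_k$. The centroid of the block is $g=w+\chi$, where $\chi:=\xi+\bar\zeta$. Different blocks use independent variables $(\xi,\zeta_k,y_k)$.

A rotation-symmetric vector $\zeta$ in dimension $d$ or $d-1$ and an independent vector $V$ satisfy

$$|\zeta^TV|\le\Lambda^{-1/4}j^{-1/2}\|\zeta\|\,\|V\|,\tag{14}$$

except with the negligible probability $2\exp(-(d-1)\Lambda^{-1/2}/(2j))$.

Outside a negligible event, a block also satisfies

$$\operatorname{pw}(a_k,w+\xi)=b_0-o(\tau),\tag{15}$$

$$\Big\|\sum_k\lambda_k\zeta_k\Big\|^2=(1+o(1))\,b_0j\tau\,\|\lambda\|^2\quad\text{for all }\lambda,\tag{16}$$

$$\|\xi\|^2=(3+o(1))\,b_0\tau,\qquad\xi^T\zeta_k=o(\tau).\tag{17}$$

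Each $o(1)$-factor here can be taken as $const.\,\Lambda^{-1/4}$. A block with these three properties is called **typical**.

Property (15) follows from (7). For (16), note that $\zeta_k$ has a density proportional to $(b_0-\|\zeta\|^2)^{z+1}$. So it can be written as $\sqrt{b_0/W_k}\,G_k$, where $G_k$ is standard Gaussian and $W_k$ is a (dependent) chi-square variable with $N+2$ degrees of freedom. We have $W_k=(1+o(1))N$. The singular values of a $d\times2j$ Gaussian matrix lie within $\sqrt{2j}+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [6]. Taking $t=\Lambda^{-1/4}\sqrt d$ proves (16), even for the $2j$ vectors of two blocks together. Property (17) follows from chi-square concentration and (14).

We need two consequences, again valid outside negligible events. If $V$ is independent of the block's variables, then

$$\|\chi\|^2=(4+o(1))\,b_0\tau,\qquad\chi^TV=o(\sqrt\tau)\,\|V\|.\tag{18}$$

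If $V$ depends on the block's variables only through $\xi$ and $\bar\zeta$, then

$$\operatorname{pw}(a_k,g)=b_0(1-\tau)+o(\tau),\qquad(p_k-g)^TV=o(\sqrt\tau)\,\|V\|.\tag{19}$$

Statement (18) is immediate. For (19), apply (14) to $\zeta_k$ and $\bar\zeta-\zeta_k/j$. Together with (16), this shows that $\zeta_k^T\bar\zeta$ and $\|\bar\zeta\|^2$ both equal $b_0\tau+o(\tau)$. With (15) we get the first formula. We also see that the component of $p_k-g=\zeta_k-\bar\zeta$ along $\bar\zeta$ has length $o(\sqrt\tau)$. The other component has length $O(\sqrt{j\tau})$ and is conditionally rotation-symmetric in $\bar\zeta^\perp$, so (14) applies to it.

### 4.2 Inserting a Block

Let $S$ be a block based at a fixed $w$ and independent of $\Pi$. We construct a randomized rule that selects a $j$-tuple $\hat S_w$ from $\Pi$, looking only at the window $\{\operatorname{pw}(\cdot,w)\le9\}$, such that

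$$(\Pi\cup S,\,S)\ \text{ and }\ (\Pi,\,\hat S_w)\ \text{ have negligible total variation distance.}\tag{20}$$

Take $w=0$. Let $f_i$ be the $\nu^i$-density of the law of $(a_1,\dots,a_i)$, restricted to the event that $S$ is typical. Put $\beta_0:=N/(2b_0)$ and $\alpha:=3i/j$. Let $\bar p$ be the mean of $p_1,\dots,p_i$, and let $\xi'$ be a copy of $\xi$. We bound the indicator of $\{\operatorname{pw}\le b_0\}$ by an exponential and evaluate the Gaussian integral:

$$\begin{aligned}f_i&\le b_0^{-iN/2}\,E_{\xi'}\exp\Big(\beta_0\sum_{k\le i}\big(b_0-\operatorname{pw}(a_k,\xi')\big)\Big)\\&=b_0^{-iN/2}(1+\alpha)^{-d/2}\exp\Big(\beta_0\sum_{k\le i}\big(b_0-\operatorname{pw}(a_k,\bar p)\big)-\frac{\beta_0i\,\|\bar p\|^2}{1+\alpha}\Big).\end{aligned}$$

Only tuples that occur in a typical block matter. For these, write $\bar p=\xi+\tilde\zeta$, where $\tilde\zeta$ is the mean of $\zeta_1,\dots,\zeta_i$. By (15), the last exponent equals

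$$\beta_0i\Big(o(\tau)+\frac{\alpha\|\tilde\zeta\|^2-\|\xi\|^2-2\xi^T\tilde\zeta}{1+\alpha}\Big).$$

By (16) and (17), both $\alpha\|\tilde\zeta\|^2$ and $\|\xi\|^2$ equal $(3+o(1))b_0\tau$, and $\xi^T\tilde\zeta=o(\tau)$. So the exponent is $o(id/j)$.

Convexity gives $1+3i/j\ge4^{i/j}$. From $b_0\ge M(1+\eta\tau)$ we get $b_0^{N/2}\ge2^{-d/j}e^{\eta d/(4j)}$. Therefore

$$f_i\le e^{-\eta id/(5j)}=N^{-\eta\Lambda i/5}\qquad(1\le i\le j).\tag{21}$$

Let $Z$ be the sum of $f_j$ over all ordered $j$-tuples of distinct points of $\Pi$. The Mecke formula gives $E[Z]=P(S\text{ typical})$. Sorting pairs of tuples by their overlap, it also gives

$$\operatorname{Var}Z=\sum_{i=1}^j\binom ji^2i!\int f_i^2\,d\nu^i\le\sum_{i\ge1}j^{2i}N^{-\eta\Lambda i/5}.$$

Hence $E|Z-1|$ is negligible.

Select $\hat S_w$ with probabilities $f_j/Z$, and declare failure if $Z=0$. Typical blocks lie in the stated window, so the rule looks only there. For any test function $0\le F\le1$, the Mecke formula yields

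$$E\big[F(\Pi\cup S,S);\ S\text{ typical}\big]=E\big[Z\,F(\Pi,\hat S_w)\big].$$

This proves (20).

### 4.3 Connecting Two Blocks

Let $R\le\|w-w'\|\le(1+\eta)R$ and $K:=\lfloor(1+4\eta)R/\mu\rfloor$. Call $w,w'$ **linked** if there is a sequence of at most $K$ $j$-element subsets of $\Pi$, starting with $\hat S_w$ and ending with $\hat S_{w'}$, in which any two consecutive sets have a witness. A **witness** is a pair $(c,b)$ with $\|c-w'\|\le2R$ and $b\le1$, such that the power at $c$ equals $b$ on both sets and is at least $b$ on all of $\Pi$. We show that

$$P(w,w'\text{ are not linked})\ \text{ is negligible.}\tag{22}$$

By (4) we have $K\le N$. Union bounds over blocks, their points, and pairs or triples of blocks therefore preserve negligibility.

**The inserted blocks.** Independently of $\Pi$, generate blocks based at $w$ and $w'$, with centroids $g_0$ and $g_*$. Put $\mu':=(1-\eta)\mu$ and $\Delta_t:=\|g_t-g_*\|$. Given $g_t$, move from it towards $g_*$ by the distance $\min(\mu',\Delta_t)$. Base the next block at that point, and call its centroid $g_{t+1}$. Stop once a block has been based at $g_*$, or once $K$ blocks exist.

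By (4) and (18), each block has $\|\chi\|\le0.9\mu$. While $\Delta_t>\mu'$, (18) gives

$$\Delta_{t+1}\le\sqrt{(\Delta_t-\mu')^2+0.81\mu^2}+o(\mu).$$

The distance thus decreases by at least $(1-2\eta)\mu$ while $\Delta_t\ge\mu/\eta$, and by at least $\mu/12$ afterwards. The process therefore reaches $g_*$ with a total of at most

$$\frac{(1+\eta)R+4}{(1-2\eta)\mu}+\frac{12}\eta+5\le K$$

blocks. All centroids stay within $(1+\eta)R+6$ of $w'$.

By (18), every step of the path $g_0,g_1,\dots,g_*$ has squared length at most

$$\mu'^2+4b_0\tau+o(\tau).\tag{23}$$

Applying (18) to the later of two blocks shows that any two centroids have squared distance at least $\tau/2$.

**A spanning tree.** Take a minimum spanning tree of the centroids. Its edges obey the bound (23), because the path above does. Let $\{g,g'\}$ be a tree edge with midpoint $\bar g$. No third centroid $g''$ is closer to both ends than they are to each other, by the usual exchange argument (compare [12]). The parallelogram identity then gives

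$$\|g''-\bar g\|^2\ge\tfrac14\|g-g'\|^2+\tfrac14\tau.\tag{24}$$

We construct a witness for every tree edge.

**Making the powers equal.** By (19), the $2j$ points of the two blocks satisfy

$$\operatorname{pw}(a_k,\bar g)=b_0(1-\tau)+\tfrac14\|g-g'\|^2+\epsilon_k,\qquad\epsilon_k=o(\tau).$$

Let $\lambda\in\mathbb R^{2j}$ have sum zero. Let $\sigma$ be its sum over the first block, and let $\lambda^0$ result from subtracting the mean within each block. Then

$$\sum_k\lambda_kp_k=\sum_k\lambda^0_k\zeta_k+\sigma(g-g'),\qquad\|\lambda\|^2=\|\lambda^0\|^2+2\sigma^2/j.$$

The first summand has squared norm $(1+o(1))b_0j\tau\|\lambda^0\|^2$ by (16). The second has squared norm at least $\sigma^2\tau/2$. By (19), their inner product is $o(1)$ times the product of their norms. Hence

$$\Big\|\sum_k\lambda_kp_k\Big\|\ge const.\,\sqrt{j\tau}\,\|\lambda\|.$$

By duality there is a vector $h$ for which $2p_k^Th-\epsilon_k$ does not depend on $k$, and

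$$\|h\|\le const.\,\|\epsilon\|/\sqrt{j\tau}=o(\sqrt\tau).$$

We take the shortest such $h$. At $c:=\bar g+h$ all $2j$ powers have a common value $b$. Averaging them, and using (23) and (4), we find

$$\begin{aligned}b&=b_0(1-\tau)+\tfrac14\|g-g'\|^2+o(\tau)\\&\le M+\eta\tau+\tfrac14(1-\eta)^2\mu^2+o(\tau)\ \le\ 1-\tfrac13\eta\tau.\end{aligned}\tag{25}$$

**Feasibility.** Let $a$ belong to a third block, with centroid $g''$. The vector $c-g''$ depends on that block only through its $\xi$ and $\bar\zeta$. So (19) and (24) give

$$\operatorname{pw}(a,c)\ge b_0(1-\tau)+(1-o(1))\|g''-\bar g\|^2-o(\tau)>b.$$

The pair $(c,b)$ is independent of $\Pi$. By (7) and (25), the probability that a point of $\Pi$ has power below $b$ at $c$ is at most $e^{-\eta\tau N/6}=N^{-\eta\Lambda/6}$.

Thus, outside a negligible event, every tree edge has a witness in the enlarged process. The tree path between the two initial blocks is a sequence of the required kind.

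**Removing the insertions.** Remove the intermediate blocks in the reverse order of their generation. Given the earlier blocks, each has a fixed base point and is independent of $\Pi$. By (20), each removal changes the joint law of the process and the two initial blocks by a negligible amount. Finally, apply (20) in the two disjoint windows around $w$ and $w'$. We arrive at $(\Pi,\hat S_w,\hat S_{w'})$, which proves (22).

### 4.4 Return to the Polyhedron

Let $u\ne u'$ in $U$ have angle at most $2\sqrt r$. In the chart at $u$, the point $u'$ has a centre $c'$ with $\|c'\|=(1+o(1))\measuredangle(u,u')/r$. Put $e_1:=c'/\|c'\|$, and choose a unit vector $e_2\perp e_1$. Consider the sites

$$R(k\,e_1+\eta l\,e_2),\qquad0\le k\le\lceil\|c'\|/R\rceil,\quad0\le l\le\lceil\ln^2m\rceil,\quad k+l\text{ even},$$

with arcs $(k,l)\to(k+1,l\pm1)$. At each site, apply the selection rule of Section 4.2 to the actual constraints, with independent auxiliary randomness. Call an arc open if its ends are linked.

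The state of an arc ending at $w'$ depends only on the window $\{\operatorname{pw}(\cdot,w')\le9R^2\}$ and on the auxiliary randomness at its ends. By (22) and Section 2.2, an arc is closed with probability at most $2/N$ when $m$ is large. Any $t$ arcs include at least $const.\,\eta t$ whose states are independent.

We use the contour argument for oriented percolation [7]. Suppose that no open path leads from the first column to the last. Then the boundary of the set of reachable sites contains a self-avoiding dual path from the bottom row to the top row, with reachable sites on its left. At least half of its steps go upwards, and each upward step crosses a closed arc. The probability of such a contour is at most

$$O(m)\sum_{t\ge\ln^2m}4^t\,(2/N)^{const.\,\eta t}.$$

As $N$ is large in terms of $\eta$, this is smaller than every power of $m$. With overwhelming probability, open crossings therefore exist for all $O(m^2)$ pairs $u,u'$.

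By (6), the witnesses along a crossing are boundary points of $X$, and consecutive ones share $j$ active constraints. They form a walk of at most $(1+4\eta)(\|c'\|+R)/\mu$ moves. Its ends lie within angle $O(r\ln^2m)$ of $u$ and $u'$.

Given vertices $x,x'$, cut a shortest arc between their directions into $O(r^{-1/2})$ pieces of length at most $\sqrt r$. Round the division points to $U$, take the crossings just constructed, and close the gaps by (8). The gaps cost $r^{-1/2}(\ln m)^{O(1)}=o(1/r)$ moves in total. Hence, with overwhelming probability,

$$\mu r\,D_j(x,x')\le(1+4\eta)\,\measuredangle(x,x')+o(1)\quad\text{for all vertices }x,x'.\tag{26}$$

Now combine (13) and (26), and recall that $r=\gamma_N^{-1/N}m^{-1/N}$. Given $\varepsilon$, choose first $\eta$ small and then $\Lambda$ large.

To pass to expectations, note that $E[\measuredangle(x_0,v)]=\pi/2$ by independence, as in [5]. Section 2.3 gave $\measuredangle(x_{opt},v)\le\rho$. The exceptional events contribute $o(1)$, because $s_j\le\binom mn$ always. We have proved the main result.

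**Theorem 1.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Fix $n\ge3$, $z\ge-1$ and $j\ge1$ with $j\ln N\le\delta n$, where $N=n+1+2z$, and put*

$$\mu=2\sqrt{1-4^{-(n-1)/(jN)}}.$$

*As $m\to\infty$, with overwhelming probability $X$ is bounded and all pairs of its vertices satisfy*

$$\big|\,\mu\,m^{-1/N}D_j(x,x')-\measuredangle(x,x')\,\big|\le\varepsilon.$$

*Moreover, for $m\ge m_0(n,z,\varepsilon)$ and every Phase I that does not use $v$,*

$$\big|\,\mu\,m^{-1/N}E[s_j]-\pi/2\,\big|\le\varepsilon.$$

### 4.5 Concluding Remarks

**The diameter of $Y$.** When $X$ is bounded, it is almost surely simple, and two of its facets meet exactly when the corresponding vertices of $Y$ are adjacent. Take vertices $x,x'$ of $X$ on the facets belonging to $a,a'$. The graph distance of $a,a'$ in $Y$ then differs from $D_1(x,x')$ by at most one. The optimal vertices for $v$ and $-v$ are nearly antipodal.

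For $z=-1$ and $j=1$ we have $\mu=\sqrt3$. So for every $\varepsilon>0$ and every fixed $n\ge n_0(\varepsilon)$, with overwhelming probability,

$$\Big|\,m^{-\frac1{n-1}}\operatorname{diam}Y-\frac\pi{\sqrt3}\,\Big|\le\varepsilon.$$

In this regime, this closes the gap of a factor $n$ between the bounds for $Y$ in [3].

**Exchanging one constraint at a time.** Assign to each move a set of $j$ active constraints, and require consecutive sets to differ by at most one exchange. For $j=n-1$, edge paths have this property. Let $s_j^{ex}$ be the least number of such moves from $x_0$ to $x_{opt}$.

Exchanges can be carried out one by one at a junction point. Conversely, any $j-i+1$ consecutive moves keep $i$ constraints active and can be replaced by one $i$-move. Thus

$$(j-i+1)(s_i-1)\le s_j^{ex}\le j\,s_j\qquad(1\le i\le j).\tag{27}$$

Let $\delta_0$ belong to $\varepsilon=1/50$ in Theorem 1, and take $i=\lceil j/3\rceil$. For $j\ln N\le\delta_0n$ and large $m$, (4) and (27) give

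$$\frac14\ \le\ \frac{E[s_j^{ex}]}{j^{3/2}\sqrt{N/(n-1)}\;m^{1/N}}\ \le\ 1.$$

**The Simplex-Method.** Suppose that $\ln N\le\delta_0n$. Apply the left inequality of (27) with $j=n-1$ and $i=\lfloor\delta_0n/\ln N\rfloor$. For large $m$, the number $s^{var}$ of Phase II pivot steps of every variant satisfies

$$E[s^{var}]\ge const.\;n\sqrt{N/\ln N}\;m^{1/N}.$$

For the sphere the factor is $n^{3/2}/\sqrt{\ln n}$. For large $n$ this exceeds the factor $n$ of [3] and both factors suggested in [5].

**What is not proved.** The matching upper bound does not reach $j=n-1$, so Theorem 1 does not determine the cost of the best Simplex variant. The walks of Section 4 are shown to exist, but we do not claim that they improve the objective at every move or can be found efficiently. We also give no explicit value for $m_0$.

## References

[1] E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 42:940–969, 2014.

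[2] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[3] G. Bonnet, D. Dadush, U. Grupel, S. Huiberts and G. Livshyts. Asymptotic bounds on the combinatorial diameter of random polytopes. *38th International Symposium on Computational Geometry*, 2022. arXiv:2112.13027.

[4] K. H. Borgwardt. A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes. *Mathematics of Operations Research*, 24:544–603, 1999.

[5] K. H. Borgwardt and P. Huhn. A lower bound on the average number of pivot-steps for solving linear programs – valid for all variants of the Simplex-Algorithm. *Mathematical Methods of Operations Research*, 49:175–210, 1999.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, pages 317–366. North-Holland, 2001.

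[7] R. Durrett. Oriented percolation in two dimensions. *Annals of Probability*, 12:999–1040, 1984.

[8] A. Gusakova, Z. Kabluchko and C. Thäle. The β-Delaunay tessellation: description of the model and geometry of typical cells. *Advances in Applied Probability*, 54, 2022.

[9] M. Irlbeck, Z. Kabluchko and T. Müller. On the shape of the typical Poisson-Voronoi cell in high dimensions. arXiv:2506.02607, 2025.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] M. D. Penrose. Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Annals of Applied Probability*, 6:528–544, 1996.

[12] G. T. Toussaint. The relative neighbourhood graph of a finite planar set. *Pattern Recognition*, 12:261–268, 1980.
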